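# A NEARLY POLYNOMIALLY CONDITIONED BUNCH–PARLETT FACTORIZATION FOR SECOND-ORDER STEPLENGTH METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order steplength methods take their search directions from a factorization $PHP^T=LDL^T$ of the Hessian with $1\times1$ and $2\times2$ pivots. Their guarantees depend on $\|L\|$ and $\|L^{-1}\|$, and under the usual pivoting rules $\|L^{-1}\|$ can be exponential in the dimension $n$. We prove that every real symmetric matrix, without any shift or perturbation, has such a factorization with $\|L\|,\|L^{-1}\|\le n^{O(\log\log n)}$. A randomized algorithm finds it in expected polynomial time, in exact arithmetic with spectral decompositions available. The matrix $D$ then reveals every eigenvalue of $H$, and the standard direction of negative curvature is optimal, up to a factor of the same form. The constants are large, and a polynomial bound is not obtained. We show that such a bound is equivalent to a polynomial bound on element growth.

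*Mathematics subject classification:* 65K05, 65F05, 90C30.

*Key words:* Symmetric indefinite factorization, Pivoting, Direction of negative curvature, Descent pair, Unconstrained optimization.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

in which the Hessian $H$ of $f$ may be indefinite. McCormick [14] showed how to reach second-order stationary points by searching along a curve built from a descent direction $s$ and a direction of negative curvature $d$. Moré and Sorensen [15] obtained this descent pair from the Bunch–Parlett factorization [5]

$$PHP^T=LDL^T.\tag{1.2}$$

Here $P$ is a permutation, $L$ is unit lower triangular, and $D$ is block diagonal with blocks of order 1 or 2. Zhou and Sun [18] used the same pair in a nonmonotone method, and named better descent pairs as a topic for further work. Modified Newton methods are reviewed in [1, 9].

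The analysis in [18] rests on its Properties 2 and 3: $\|L\|$ and $\|L^{-1}\|$ are bounded independently of $H$, so the least eigenvalues of $D$ and $H$ are comparable. The bounds do depend on $n$, however. The rules of [2, 5] bound the entries of $L$, which gives only an exponential bound for $\|L^{-1}\|$; see [7, 9]. This loss really occurs: the direction $d$ may capture an exponentially small fraction of the available curvature. We ask whether the fault lies with the pivoting rules or with the form (1.2) itself.

Earlier results address parts of this question. Strong rank-revealing factorizations [10] give polynomial bounds at one prescribed rank, but a recursive use of such a selection loses a power of $n$ at each of $\log n$ levels. Bunch [4] bounded the element growth of the rule in [5] by $n^{O(\log n)}$, which does not bound $L^{-1}$. Shah and Urschel [16] showed that quasi-polynomial growth does occur under complete pivoting, and that some row permutation always gives polynomial growth. A row permutation destroys symmetry, though, and an index set that is good for the rows of an indefinite matrix can have a singular principal submatrix; compare [8, Section 12.7].

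In this paper we show that a suitable permutation removes the exponential loss. For every symmetric $H$ we construct (1.2) with

$$\|L\|,\ \|L^{-1}\|\le n^{c\ln\ln n},$$

where $c$ is an absolute constant. The proof has two parts. The first reduces the conditioning of $L$, at polynomial loss, to element growth in blocks with polynomial condition numbers. The second bounds that growth by $n^{O(\log\log n)}$. The result concerns what the form (1.2) can achieve. Our algorithm costs more than a spectral decomposition and is not proposed for practical use.

The following notation is used.

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the sum of the singular values, and $|M|=(M^2)^{1/2}$.

2. For a symmetric matrix $M$ indexed by $\Omega$, $M_S$ is a principal submatrix, $\det M_\emptyset=1$, and $M/S$ is the Schur complement of $M_S$.

3. $S\triangle T$ is the symmetric difference, and $[A,Z]=\{S:A\subseteq S\subseteq Z\}$.

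4. $\chi_T$ is the vector equal to $1$ on $T$ and $-1$ elsewhere. A scalar added to a vector is added to every entry.

Section 2 describes the method, and section 3 proves the main theorem. Section 4 applies it to descent pairs and gives an example for the classical rule. Section 5 concludes.

## 2. The Symmetric Pivoting Method

We start with two definitions.

**Definition 2.1.** *A pivot chain of $M$ is a sequence $\emptyset=S_0\subset\dots\subset S_r$ such that every $M_{S_j}$ is nonsingular and $M/S_r$ is zero or empty. Its step is $\max_j|S_{j+1}\setminus S_j|$, and its growth is $\max_j\|M/S_j\|/\|M\|$.*

A pivot chain of $H$ with step at most 2 determines a factorization (1.2). The indices outside $S_r$ receive zero pivots and an identity block in $L$.

**Definition 2.2.** *For weights $u\in R^\Omega$, the value of $S\subseteq\Omega$ is*

$$\varphi_u(S)=\ln|\det M_S|+\sum_{j\in S}u_j .$$

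*A set $T$ has margin $\beta$ if $\varphi_u(S)\le\varphi_u(T)-\beta|S\triangle T|$ for all $S$.*

Adding $\beta\chi_T$ to the weights subtracts $\beta|S\triangle T|$ from $\varphi(S)-\varphi(T)$.

If $M_S$ is nonsingular, its principal pivot transform is the symmetric matrix

$$M^S=\begin{pmatrix}-M_S^{-1}&M_S^{-1}M_{S,S^c}\\ M_{S^c,S}M_S^{-1}&M/S\end{pmatrix}.$$

We use three standard facts; see [17], up to a sign convention. If $y=Mx$, then $M^S(y_S,x_{S^c})=(-x_S,y_{S^c})$. For disjoint $S$ and $W$, we have $M^{S\cup W}=(M^S)^W$ whenever these are defined. Finally, for all $W$,

$$|\det(M^S)_W|=|\det M_{S\triangle W}|/|\det M_S|.\tag{2.1}$$

Throughout, $n\ge3$ is the order of $H$, and

$$b=200+2\ln\ln n,\quad \varepsilon=e^{-b},\quad \gamma=\ln(7+6\ln n),\quad K=2n^{3/2}.$$

Note that $\gamma\le b$ and $600\varepsilon\ln^2n\le0.01$.

Let $M_u$ have entries $M_{jl}e^{(u_j+u_l)/2}$. For $A\subseteq Z\subseteq\Omega$, put

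$$\Phi(A,Z;u)=\sum_{S\in[A,Z]}\mathrm i^{|S|}\det(M_u)_S=\det\big(I_{Z\setminus A}+\mathrm i(M_u)_Z\big),\qquad G=\ln|\Phi|.$$

Here $I_{Z\setminus A}$ is diagonal, with ones on $Z\setminus A$ and zeros on $A$. When $G$ is finite, put $p_j=\partial G/\partial u_j$ and $\nu=\sum_{j\in Z}p_j$. The indices in $Z\setminus A$ are called free. We need two subroutines.

**Rounding on $[A,Z]$.** Let $G$ be finite, and let $\pi_j\in(0,1)$ be given. For a free $j$ we have $\Phi(A,Z)=\Phi(A\cup j,Z)+\Phi(A,Z\setminus j)$. If the first term has modulus at least $\pi_j|\Phi(A,Z)|$, add $j$ to $A$; otherwise delete $j$ from $Z$. Repeat until $A=Z=:S$. In terms of the original $A$ and $Z$, the triangle inequality gives

$$\varphi_u(S)\ge G(A,Z;u)+\sum_{j\in S\setminus A}\ln\pi_j+\sum_{j\in Z\setminus S}\ln(1-\pi_j).\tag{2.2}$$

*Plain rounding* uses $\pi_j=1/2$ and loses at most $|Z|\ln2$. *Rounding towards $T$* uses $\pi_j=1/(1+\varepsilon)$ on $T$ and $\pi_j=\varepsilon/(1+\varepsilon)$ elsewhere. It gives

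$$\varphi_u(S)+b|S\triangle T|\ge G(A,Z;u)-\varepsilon|Z|.\tag{2.3}$$

**Improvement on $[A,Z]$.** Starting from a set of finite value, this subroutine makes moves that each increase $\varphi_u$ by at least $\ln2$. It stops at a set $S\in[A,Z]$ with

$$\varphi_u(S')\le\varphi_u(S)+\gamma|S'\triangle S|\qquad\text{for all }S'\in[A,Z].\tag{2.4}$$

Lemma 3.3 shows how to find the moves.

The first algorithm controls growth. It receives a set $T$ of maximum value and eliminates, in small blocks, a set of nearly the same value. That set may contain indices outside $T$.

**Algorithm 2.3.** *(Eliminate$(M,u,T)$, where $T$ maximizes $\varphi_u$)*

Step 0. Let $m=|T|$. If $m\le600$, take $T$ as the next pivot block and return $T$.

Step 1. Set $v=u+5b\chi_T$. Let $e^s$ be the $\lceil m/2\rceil$-th largest singular value of $(M_v)_T$.

Step 2. Use the weights $v-s$, and start from $(A,Z)=(\emptyset,T)$. Let $q=\lfloor m/24\rfloor$. Add to $A$, $q$ times, a free index with the largest current $p_j$. Then delete from $Z$, $q$ times, a free index with the smallest current $p_j$. Obtain $T_0$ by plain rounding.

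Step 3. Improve $T_0$ on $[\emptyset,\Omega]$ with the weights $v-s+b\chi_{T_0}$, obtaining $T_1$. Set $u_1=v-s+b\chi_{T_0}+2b\chi_{T_1}$ and $F=\text{Eliminate}(M,u_1,T_1)$.

Step 4. Round towards $T$ on $[F,T\cup T_1\cup F]$ with the weights $u_1+s$. Improve the result on $[F,\Omega]$ with the weights $u+b\chi_T$, obtaining $B$.

Step 5. Set $u_2=u+b\chi_T+b\chi_B$ and $F'=\text{Eliminate}(M/F,u_2,B\setminus F)$, with $u_2$ restricted to $\Omega\setminus F$. Return $F\cup F'$.

The second algorithm separates the scales in the spectrum. Order the eigenvalues of $H$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let the columns of $Q_k$ be the first $k$ orthonormal eigenvectors, and let $Q_k[E]$ consist of the rows in $E$. For $w\ge0$, define a probability distribution on the $k$-element sets $E\supseteq A$ by

$$\mu_k(E\mid w,A)\ \propto\ \det(Q_k[E])^2\prod_{j\in E\setminus A}w_j .$$

We write $\mu_k$ when $w=1$ and $A=\emptyset$. Lyons [12] proved that $\mu_k$ and $\mu_{k+1}$ can be coupled so that the two sets are nested. The next algorithm constructs such a coupling approximately. It reveals indices gradually, as in the localization schemes of Chen and Eldan [6].

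**Algorithm 2.4.** *(Extend$(E)$, where $|E|=k<n$)*

Step 0. Set $\delta=1/(8n^3)$, $A=\emptyset$ and $w=w'=1$. Make $\lceil\delta^{-1}\ln\delta^{-1}\rceil$ sweeps, each applying Steps 1 and 2 to every $j\notin A$ in turn.

Step 1. Let $p$ and $p'$ be the probabilities that $j$ belongs to a sample of $\mu_k(\cdot\mid w,A)$ and of $\mu_{k+1}(\cdot\mid w',A)$, respectively. Set $r'=0$ if $p=0$, and $r'=1$ if $p>p'$. Otherwise set $r'=\delta p/(p'-(1-\delta)p)$. Define $r$ by $1-r=(1-\delta)(1-r')$.

Step 2. If $j\in E$, add $j$ to $A$ with probability $r$. If $j$ is not added, whether or not it lies in $E$, multiply $w_j$ by $1-r$ and $w'_j$ by $1-r'$.

Step 3. After the sweeps, if $A=E$, return a sample of $\mu_{k+1}(\cdot\mid w',A)$. Otherwise, or if a required distribution is undefined, report failure.

The complete method combines the two algorithms.

**Algorithm 2.5.**

Step 0. Compute the spectral decomposition of $H$.

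Step 1. Set $E_0=\emptyset$ and $E_{k+1}=\text{Extend}(E_k)$ for $k<n$. Repeat this step until there is no failure and $\|Q_k[E_k]^{-1}\|\le K$ for all $k$.

Step 2. Set $R=4K$. For integers $j$, put $t_j=R^{-2j}$ and $k_j=\#\{l:|\lambda_l|\ge Rt_j\}$. For $M=t_j^{-1}H$ and zero weights, obtain $S_j$ by plain rounding and then improvement on $[E_{k_j},E_{k_{j+1}}]$. At most $n$ of these intervals contain more than one set.

Step 3. Whenever $\Omega=S_{j+1}\setminus S_j$ is nonempty, let $M$ be $(H/S_j)_\Omega$ divided by its norm. Subdivide this pivot block by calling Eliminate$(M,u,\Omega)$, with all entries of $u$ equal to $n-\ln|\det M|$.

Step 4. Subdivide each resulting pivot block, of order at most 600, by the rule of Bunch and Parlett [5]. Return the factorization (1.2) given by this chain.

## 3. Conditioning Analysis

The bounds on $L$ hold for every symmetric $H$. Statements about cost refer to the following model.

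**Assumption 3.1.** *Real arithmetic, elementary functions and uniform random numbers are exact and have unit cost. A spectral decomposition has polynomial cost.*

**Lemma 3.2.** *The function $G$ has the following properties.*

(a) *Shrinking $[A,Z]$ cannot increase $G$. In particular, $\varphi_u(S)\le G(A,Z;u)$ for $S\in[A,Z]$.*

(b) *Let $G$ be finite and let $j$ be free. Adding $j$ to $A$ lowers $G$ by at most $-\ln p_j$. Deleting $j$ from $Z$ lowers it by at most $-\ln(1-p_j)$. Provided $G$ stays finite, the first operation raises $\nu$ and the second lowers $\nu$, each by an amount in $[0,2]$.*

(c) *Let $F,T\subseteq Z$, with $M_F$ nonsingular. Then $G(\emptyset,Z;u+s)-G(F,Z;u+s)$ is nonincreasing in $s$, and $G(\emptyset,Z;u+s)-G(\emptyset,T;u+s)$ is nondecreasing in $s$.*

(d) *If $T\subseteq Z$ has margin $b$, then $G(\emptyset,Z;u)\le\varphi_u(T)+\varepsilon|Z|$.*

*Proof.* Write $\partial_j=\partial/\partial u_j$. Since $\Phi$ is affine in $e^{u_j}$, the number $\zeta=\Phi(A\cup j,Z)/\Phi(A,Z)$ satisfies $p_j=\operatorname{Re}\zeta$ and $\partial_j\zeta=\zeta(1-\zeta)$. Hence $\partial_jp_j\ge p_j(1-p_j)$. The inequalities $|\zeta|\ge p_j$ and $|1-\zeta|\ge1-p_j$ give the bounds on $G$ in (b).

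First let $A=\emptyset$, so that $G$ is finite. Put $N=(M_u)_Z$ and $C=N^2(I+N^2)^{-1}$. Differentiating $\det(I+\mathrm iN)$ gives $p_j=C_{jj}\in[0,1]$. Thus $G$ is nondecreasing in $u_j$, and $G-u_j$ is nonincreasing. Letting $u_j\to\pm\infty$ proves (a) for one operation.

Adding $s$ to $u$ multiplies $N$ by $e^s$. By equality of mixed derivatives, $\partial_j\nu=dp_j/ds=2(C-C^2)_{jj}$. Therefore

$$0\le\partial_j\nu\le2p_j(1-p_j)\le2\partial_jp_j.\tag{3.1}$$

For general $A$, add $t$ to the weights on $A$, multiply $\Phi(\emptyset,Z)$ by $e^{-t|A|}$, and let $t\to\infty$. The limit is $\Phi(A,Z)$, with convergence of all derivatives. This proves (a) in general. It also proves (3.1) and $0\le p_j\le1$ whenever $G$ is finite. Integrating (3.1) as $u_j\to\pm\infty$ completes (b).

Part (c) follows from (b), since $dG/ds=\nu$. Part (d) follows from (2.3). ∎

The next proof adapts the comparison between the $\gamma_2$ norm and subdeterminants due to Matoušek, Nikolov and Talwar [13].

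**Lemma 3.3.** *Given $S\in[A,Z]$ of finite value, one can in polynomial time either certify (2.4) or find a set in $[A,Z]$ whose value is larger by at least $\ln2$.*

*Proof.* Put $X=((M_u)^S)_{Z\setminus A}$. By (2.1), $\ln|\det X_W|=\varphi_u(S\triangle W)-\varphi_u(S)$. If a principal minor of order at most 2 has modulus at least 2, we are done. Otherwise all entries of $X$ have modulus less than 3.

For a positive probability vector $w$, let $X(w)$ have entries $X_{jl}\sqrt{w_jw_l}$. The minimum of $\sum_jw_jY_{jj}$ over $Y\succeq\pm X$ is $\|X(w)\|_*$. The minimax theorem gives

$$\min_{Y\succeq\pm X}\max_jY_{jj}=\sup_w\|X(w)\|_* .$$

This is a semidefinite program with bounded data. We can therefore find, in polynomial time, a positive $w$ within 1 of the supremum.

If $\|X(w)\|_*<6(1+\ln n)$, some $Y\succeq\pm X$ has diagonal entries at most $e^\gamma$. Then $|\det X_W|\le\det Y_W\le e^{\gamma|W|}$, which is (2.4).

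Otherwise, for some $k$, the $k$-th largest singular value of $X(w)$ is at least $6/k$. Hence $|\det(I+\mathrm ikX(w))|\ge6^k$. Apply rounding to $X$ with the weights $\ln(kw_j)$ and with $\pi_j=kw_j/(1+kw_j)$. By (2.2), the resulting set $W$ satisfies

$$|\det X_W|\ge6^k\Big/\prod_j(1+kw_j)\ge(6/e)^k>2.\qquad∎$$

If Eliminate$(M,u,T)$ returns $F_*$, we call $\ell=\varphi_u(T)-\varphi_u(F_*)$ its *loss*. The key point of the next lemma is that the losses of the two inner calls are added, without being multiplied by a constant.

**Lemma 3.4.** *For matrices of order at most $n$, Algorithm 2.3 is well defined and has polynomial cost. A call with $|T|=m\ge1$ has loss*

$$\ell\le600\varepsilon m\ln m\le0.01m.$$

*If $m>600$, the sets passed to its two inner calls have sizes between $0.02m$ and $0.98m$.*

*Proof.* We use induction on $m$. The loss is zero for $m\le600$, so let $m>600$.

*The first call.* Let $\sigma_l$ be the singular values of $(M_v)_T$. Lemma 3.2(d) gives $\frac12\sum_l\ln(1+\sigma_l^{-2})\le\varepsilon m$, so $s\ge0$.

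At the start of Step 2 we have $\nu=\sum_l\sigma_l^2/(e^{2s}+\sigma_l^2)\in[m/4,3m/4]$. By Lemma 3.2(b), $\nu$ stays within $2q$ of its initial value during the $2q$ operations. The sums of $p_j$ and of $1-p_j$ over the free indices are therefore both at least $m/4-3q\ge m/8$. So each operation lowers $G$ by at most $\ln8$. After rounding,

$$\varphi_{v-s}(T_0)\ge G(\emptyset,T;v-s)-m,\qquad 0.04m\le|T_0|\le0.96m.\tag{3.2}$$

Now take any $S\subseteq\Omega$ and put $Z=S\cup T$. Let $v'$ equal $v$ on $T$ and $v+b$ elsewhere. The set $T$ still has margin $b$ for $v'$. Parts (a), (c) and (d) of Lemma 3.2 give

$$\begin{aligned}\varphi_{v-s}(S)&\le G(\emptyset,Z;v'-s)-b|S\setminus T|\\&\le G(\emptyset,T;v-s)+G(\emptyset,Z;v')-G(\emptyset,T;v')-b|S\setminus T|\\&\le G(\emptyset,T;v-s)+\varepsilon m.\end{aligned}\tag{3.3}$$

Improvement ensures that $\varphi_{v-s}(T_1)-b|T_1\triangle T_0|\ge\varphi_{v-s}(T_0)$. By (3.2) and (3.3), $|T_1\triangle T_0|\le2m/b\le0.01m$. Thus $m_1=|T_1|$ lies in $[0.03m,0.97m]$.

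By (2.4) and $\gamma\le b$, the set $T_1$ has margin $b$ for $u_1$. The first call is therefore admissible. If its loss is $\ell_1$, then $|F\triangle T_1|\le\ell_1/b$.

*The second call.* Now put $Z=T\cup T_1\cup F$, so that $|Z|\le3m$. By Lemma 3.2(a) and (d),

$$G(\emptyset,Z;u_1)-G(F,Z;u_1)\le\ell_1+3\varepsilon m.$$

By Lemma 3.2(c), the same bound holds for $u_1+s$. Hence, by (2.3), the set $B_0$ obtained by rounding in Step 4 satisfies

$$\varphi_{u_1+s}(B_0)+b|B_0\triangle T|\ge\varphi_{u_1+s}(T)-\ell_1-6\varepsilon m.$$

The weights $u_1+s$ differ from $u+5b\chi_T$ by at most $3b$ in each entry. It follows that

$$\varphi_u(B)-b|B\triangle T|\ge\varphi_u(T)-\ell_1-6\varepsilon m,\tag{3.4}$$

first with $B_0$ in place of $B$, and then for $B$, because improvement increases the left side. Since $T$ maximizes $\varphi_u$, we get $|B\triangle T|\le(\ell_1+6\varepsilon m)/b$. So $m_2=|B\setminus F|$ satisfies

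$$|m_1+m_2-m|\le(2\ell_1+6\varepsilon m)/b\le600\varepsilon m\ln m\le0.01m.$$

This proves the claim on sizes. By (2.4), $B$ maximizes $\varphi_{u_2}$ on $[F,\Omega]$, so the second call is admissible. Let $\ell_2$ be its loss.

*The loss.* The function on the left of (3.4) is smaller at $F\cup F'$ than at $B$ by at most $\ell_2$. Therefore

$$\begin{aligned}\ell&\le\ell_1+\ell_2+6\varepsilon m\\&\le600\varepsilon m(1+600\varepsilon\ln m)(\ln m-0.02)+6\varepsilon m\le600\varepsilon m\ln m,\end{aligned}$$

where the last step uses $600\varepsilon\ln^2m\le0.01$.

*The cost.* By (3.2)–(3.4), each improvement starts within $2m$ of the maximum value, so it makes at most $3m$ moves. The calls that end in Step 0 eliminate disjoint nonempty sets. Hence there are at most $2n$ calls. ∎

**Lemma 3.5.** *Let $M$ be nonsingular, of order at most $n$, with $\|M\|=1$. Let all entries of $u$ equal $n-\ln|\det M|$. Then Eliminate$(M,u,\Omega)$ produces a pivot chain of $M$ with step at most 600 and growth $n^{O(\log\log n)}$.*

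*Proof.* The value of $\Omega$ exceeds that of every proper subset by at least $n$. The call is thus admissible, and by Lemma 3.4 it returns $\Omega$.

We first show that, when any call with data $(u,T)$ ends, values computed in the remaining Schur complement satisfy

$$\varphi_{u-2bk}(S)\le0.98^k|T|\qquad\text{for all }S\text{ and }k=0,1,\dots.\tag{3.5}$$

Since $T$ was a maximizer, these values are at most the loss. This settles the case $k=0$, and all $k$ if the call ends in Step 0. The other cases follow by induction from the second inner call, because $u_2\ge u-2b$ and $m_2\le0.98m$.

Next we bound the weights from below. Say that $z=u-a$, with a scalar $a\ge0$, is a *floor* of a call if its input matrix satisfies

$$\varphi_{z-2bk}(S)\le0.98^k|T|\qquad\text{for all }S\text{ and }k=0,1,\dots.$$

The outermost call has the floor $z=0$. We claim that, if a call has a floor $z$, both inner calls have floors that are at least $z-420b$.

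Plain rounding shows that $G(\emptyset,T;z)\le m+m\ln2\le2m$. On $T$ we have $z=(v-s)+t$, where $t=s-a-5b$. The choice of $s$ gives $G(\emptyset,T;z)\ge tm/2$. Hence $t\le4$, and so

$$0\le s\le a+6b.$$

Note also that $\|u_1-(u-s)\|_\infty\le8b$, $\|u_2-u\|_\infty\le2b$ and $0.98^{200}<0.02$.

For the first inner call take $z_1=u_1-(a-s+408b)$. Then $z-416b\le z_1\le z-400b$. The floor inequality for $z$, at index $k+200$, shows that $z_1$ is a floor.

For the second take $z_2=u_2-(s+410b)$. Then $z-418b\le z_2\le u_1-400b$. Inequality (3.5) for the first inner call, at index $k+200$, shows that $z_2$ is a floor. This proves the claim.

The recursion has depth at most $50\ln n$, so every call has weights at least $-21000\,b\ln n$. After a call ends in Step 0, all principal minors of the weighted Schur complement have modulus at most 1. Its entries are then at most $\sqrt2$ in modulus. The unweighted Schur complement therefore has norm at most $\sqrt2\,n^{1+21000b}$. ∎

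We now turn from growth to conditioning.

**Lemma 3.6.** *Each attempt in Step 1 of Algorithm 2.5 has polynomial cost and succeeds with probability at least $1/2$.*

*Proof.* Suppose that $\mu_k(\cdot\mid w,A)$ is defined. Change the basis of the range of $Q_k$ so that the rows in $A$ become $(I\ \ 0)$. The Cauchy–Binet formula then shows that $j\notin A$ belongs to the sample with probability

$$\max\Big\{w_jy_j^2\Big/\sum_{l\notin A}w_ly_l^2:\ 0\ne y\in\operatorname{range}Q_k,\ y_A=0\Big\},\tag{3.6}$$

where an empty maximum is zero. This is a diagonal entry of an orthogonal projection. Hence these probabilities, and samples, have polynomial cost.

Outside $A$, the vectors $w$ and $w'$ agree up to a common factor and individual factors in $\{1-\delta,1\}$. The ranges of $Q_k$ and $Q_{k+1}$ are nested. Thus (3.6) gives

$$p'\ge(1-\delta)p.\tag{3.7}$$

Compare two experiments. In the first, draw $E$ from $\mu_k$ and run Algorithm 2.4. In the second, draw $E'$ from $\mu_{k+1}$ and run the same sweeps, except that an index $j\in E'$ is added with probability $r'$. In both, $r$ and $r'$ depend only on the record of earlier decisions.

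By Bayes' rule, the conditional laws of $E$ and $E'$ given the record are $\mu_k(\cdot\mid w,A)$ and $\mu_{k+1}(\cdot\mid w',A)$. The next index is therefore added with probability $rp$ in the first experiment and $r'p'$ in the second. If $p\le p'$, these are equal by the choice of $r'$. If $p>p'$, then $r=r'=1$, and by (3.7) they differ by at most $\delta rp$.

Couple the two records optimally at each decision. While they agree, both conditional laws are defined. The first experiment adds at most $k$ indices, so the records ever differ with probability at most $\delta k$. Also $r\ge\delta$, so the probability that $A\ne E$ at the end is at most $\delta k$. Thus Extend maps $\mu_k$ to within total variation distance $2\delta k\le1/(4n^2)$ of $\mu_{k+1}$, with failure counted as an extra outcome. By induction, the law of $E_k$ is within $1/(4n)$ of $\mu_k$.

It remains to use the standard estimate for volume sampling [3]. By Cramer's rule,

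$$\|Q_k[E]^{-1}\|_F^2=\|Q_kQ_k[E]^{-1}\|_F^2=k+\sum_{j\in E,\ l\notin E}\frac{\mu_k((E\setminus j)\cup l)}{\mu_k(E)}.$$

Its expectation under $\mu_k$ is at most $k+k(n-k)\le n^2$. So it exceeds $K^2$ with probability at most $1/(4n)$. Adding the two error probabilities over all $k$ gives at most $1/2$. ∎

The matrices $H_{E_k}$ may be singular. The next lemma shows that suitable principal submatrices nevertheless lie between them.

**Lemma 3.7.** *The sets $S_j$ in Step 2 of Algorithm 2.5 are well defined and nested, and $\|(t_j^{-1}H)^{S_j}\|\le n^{O(1)}$.*

*Proof.* Write $M=t_j^{-1}H$, $E=E_{k_j}$, $E'=E_{k_{j+1}}$, $U=Q_{k_j}$, $U'=Q_{k_{j+1}}$ and $J=E'\setminus E$. For any $x$, put $y=Mx$ and $\eta=\|x_{E^c}\|+\|y_{E'}\|$.

The component of $y$ orthogonal to the range of $U'$ has norm at most $\|x\|/R$. Since $\|U'[E']^{-1}\|\le K$,

$$\|y\|\le K(\eta+\|x\|/R)+\|x\|/R\le K\eta+\|x\|/2.$$

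Also $\|U^Tx\|\le\|y\|/R$. Since $\|U[E]^{-1}\|\le K$,

$$\|x\|\le K(\|y\|/R+\eta)+\eta\le2K\eta+\|y\|/4.$$

Adding these inequalities, we obtain

$$\|x\|+\|y\|\le6K\big(\|x_{E^c}\|+\|y_{E'}\|\big).\tag{3.8}$$

Suppose that $(I_J+\mathrm iM_{E'})x=0$. Multiplying by $x^*$ and taking real parts gives $x_J=0$, and hence $M_{E'}x=0$. Extend $x$ by zeros and apply (3.8) to its real and imaginary parts. This gives $x=0$. So $G(E,E';0)$ is finite, and $S=S_j$ is well defined. The sets are nested because $S_j\subseteq E_{k_{j+1}}\subseteq S_{j+1}$.

Put $X=M^S$. By (2.1) and (2.4), applied to minors of orders 1 and 2, $\|X_J\|\le2ne^\gamma$. Every vector $h$ has the form $(y_S,x_{S^c})$, and then $Xh=(-x_S,y_{S^c})$. Thus (3.8) implies

$$\|Xh\|\le12K\big(\|h\|+\|(Xh)_J\|\big).\tag{3.9}$$

Taking $h$ supported on $J$ shows that the columns of $X$ in $J$ form a matrix of norm at most $12K(1+\|X_J\|)$. By symmetry, so do the rows in $J$. A second use of (3.9) gives

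$$\|X\|\le12K\big(1+12K(1+\|X_J\|)\big).\qquad∎$$

**Lemma 3.8.** *Let $S\subset S'$ and $\|M^S\|,\|M^{S'}\|\le\Gamma$, where $\Gamma\ge1$. Put $N=(M/S)_{S'\setminus S}$. If $W$ belongs to a pivot chain of $N$ with growth $\rho$, then $\|M^{S\cup W}\|\le5\rho\Gamma^5$.*

*Proof.* The matrices $N$ and $-N^{-1}$ are principal submatrices of $M^S$ and $M^{S'}$, respectively, so both have norm at most $\Gamma$. Let $W'=(S'\setminus S)\setminus W$. Then $N_W^{-1}=N^{-1}/W'$, and the inverse of $(N^{-1})_{W'}$ is $N/W$. Hence

$$\|N_W^{-1}\|\le\Gamma+\Gamma^2\cdot\rho\Gamma\le2\rho\Gamma^3.$$

The formula for $(M^S)^W$ now bounds its norm by $\Gamma+(1+\Gamma^2)\,2\rho\Gamma^3\le5\rho\Gamma^5$. ∎

These lemmas give the main result.

**Theorem 3.9.** *There is an absolute constant $c$ such that every real symmetric matrix $H$ of order $n\ge3$ has a factorization (1.2), with blocks of order 1 or 2, in which*

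$$\|L\|\le n^{c\ln\ln n},\qquad\|L^{-1}\|\le n^{c\ln\ln n}.\tag{3.10}$$

*Algorithm 2.5 returns such a factorization. Under Assumption 3.1, its expected cost is polynomial in $n$.*

*Moreover, suppose that every nonsingular symmetric matrix of order at most $n$ has a pivot chain with step at most 2 and growth at most $\rho$. Then a factorization exists with both norms at most $n^c\rho^5$.*

*Proof.* For all sufficiently negative $j$ we have $S_j=\emptyset$. For all sufficiently large $j$ we have $|S_j|=\operatorname{rank}H$, so $H/S_j$ is zero or empty. The distinct sets $S_j$ thus form a pivot chain.

Multiplying a matrix by $R^{-2}$ multiplies the norm of a principal pivot transform by at most $R^2$. By Lemma 3.7, for $M=t_j^{-1}H$, both $M^{S_j}$ and $M^{S_{j+1}}$ have norm at most $\Gamma_1=n^{O(1)}$.

Let $\rho$ bound the growth of the chains in Step 3. Lemma 3.8 gives the bound $\Gamma_2=5\rho\Gamma_1^5$ for all sets inserted there. The blocks in Step 4 have order at most 600, so the Bunch–Parlett rule has growth at most an absolute constant $\rho_0$ on them [5]. A second use of Lemma 3.8 gives the bound $\Gamma_3=5\rho_0\Gamma_2^5$. The off-diagonal block of $M^S$ does not depend on the scale of $M$. Hence every set $S$ of the final chain satisfies

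$$\|H_{S^c,S}H_S^{-1}\|\le\Gamma_3=n^{O(1)}\rho^5.\tag{3.11}$$

Let $S\subset S'$ be consecutive sets of this chain, and put $J=S'\setminus S$. Below the diagonal, block column $J$ of $L$ consists of the columns $J$ of $H_{S'^c,S'}H_{S'}^{-1}$. Block row $J$ of $L^{-1}$ is $(-H_{J,S}H_S^{-1},\,I,\,0)$, because $L^{-1}PHP^T$ is block upper triangular. The latter formula also holds for the trailing block of zero pivots. By (3.11),

$$\|L\|,\ \|L^{-1}\|\le\sqrt n\,(1+\Gamma_3).$$

Lemma 3.5 now gives (3.10). Using the assumed chains in Step 3 instead gives the last assertion.

By Lemma 3.6, Step 1 takes at most two attempts on average. By Lemma 3.2(a), each improvement in Step 2 starts within $n\ln2$ of the maximum, so it makes at most $n$ moves. Lemmas 3.3 and 3.4 complete the bound on the cost. ∎

**Remark 3.10.** (1) Conversely, suppose that $\|L\|,\|L^{-1}\|\le\Gamma$. Then $\|D\|\le\Gamma^2\|H\|$. Each Schur complement has the form $L_{22}D_2L_{22}^T$, so the growth is at most $\Gamma^4$. Thus polynomial conditioning is attainable for all symmetric matrices if and only if polynomial growth is.

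(2) Some dependence on $n$ is unavoidable. If all entries of $H$ equal 1, every pivot chain gives $\|L\|\ge\sqrt n$.

## 4. Descent Pairs and an Example

Given (1.2), put $\bar H=P^TL|D|L^TP$. Apart from scaling, sign and a safeguard for tiny pivots, the descent pair of [15, 18] is

$$s=-\bar H^{-1}g,\qquad d=P^TL^{-T}z.$$

Here $g$ is the gradient, and $z$ is a unit eigenvector for $\lambda_{\min}(D)$.

**Corollary 4.1.** *For the factorization of Theorem 3.9, put $\kappa=\|L\|\|L^{-1}\|\le n^{2c\ln\ln n}$.*

(a) *For every $j$, the $j$-th smallest eigenvalue of $H$ equals that of $D$ times a factor in $[\kappa^{-2},\kappa^2]$.*

(b) *If $\lambda_{\min}(H)<0$, then*

$$\frac{d^THd}{\|d\|^2}\le\frac{\lambda_{\min}(H)}{\kappa^2},\qquad\|\bar H-H\|\le2\kappa^2|\lambda_{\min}(H)|.$$

(c) *We have $\kappa^{-1}|H|\preceq\bar H\preceq\kappa|H|$. If $H$ is nonsingular, $-s^Tg$ is therefore within a factor $\kappa$ of $g^T|H|^{-1}g$.*

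*Proof.* By the Courant–Fischer theorem, the factor in (a) lies between $\|L^{-1}\|^{-2}$ and $\|L\|^2$. Both norms are at least 1, which proves (a). Part (b) follows from the same bounds on the factor, together with

$$d^THd=\lambda_{\min}(D),\qquad\|d\|\le\|L^{-1}\|,\qquad\||D|-D\|=2|\lambda_{\min}(D)|.$$

For (c), put $C=P^TLD^2L^TP$. Both $H^2$ and $\bar H^2$ lie between $\|L^{-1}\|^{-2}C$ and $\|L\|^2C$. Hence $\kappa^{-2}H^2\preceq\bar H^2\preceq\kappa^2H^2$, and the matrix square root is monotone. ∎

None of these factors depends on the condition number of $H$. For comparison, we apply the classical rule to a variant of Kahan's example [11].

**Example 4.2.** Let $m=n-1$ and $\tau=2^{1-m}$. Let $L_0$ be unit lower triangular of order $m$, with all entries below the diagonal equal to $-1/2$. Put

$$H=L_0\operatorname{diag}(1,2^{-1},\dots,2^{2-m},-\tau)L_0^T\ \oplus\ (-\tau/2).$$

After $k<m$ steps in the natural order, the leading entry of the Schur complement has modulus $2^{-k}$. Summing a geometric series shows that all its other entries have modulus at most $\frac34\,2^{-k}$. The Bunch–Parlett rule therefore takes $1\times1$ pivots in the natural order.

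The most negative pivot is $-\tau$. Since $(L_0^{-1})_{m1}=\frac12(\frac32)^{m-2}$ and $\lambda_{\min}(H)\le-\tau/2$, the resulting direction satisfies

$$\frac{d^THd}{\|d\|^2\,\lambda_{\min}(H)}\le8\Big(\frac49\Big)^{n-3}.$$

With the permutation of Theorem 3.9, the same ratio is at least $n^{-4c\ln\ln n}$ for every symmetric matrix with a negative eigenvalue.

## 5. Conclusions

Every real symmetric matrix has a factorization of Bunch–Parlett form whose triangular factor has condition number $n^{O(\log\log n)}$. Under Assumption 3.1, it can be found in expected polynomial time. The exponential constants behind the descent pairs of [15, 18] are therefore due to the pivoting rule, and can be avoided without modifying the Hessian.

We have not obtained a polynomial bound. The only superpolynomial loss is in Lemma 3.5, where the weights change by $O(\log\log n)$ at each of $O(\log n)$ levels. By Theorem 3.9, any better bound on growth carries over, up to a fixed power, to the conditioning of $L$ and to the descent pair. We also do not provide a pivoting rule that achieves our bound at the cost of an ordinary factorization.

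## References

[1] A. Ansari-Önnestam, A. Forsgren and P.E. Gill, On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization, arXiv:2610.31110, 2026.

[2] C. Ashcraft, R.G. Grimes and J.G. Lewis, Accurate symmetric indefinite linear equation solvers, *SIAM J. Matrix Anal. Appl.*, **20** (1998), 513-561.

[3] H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.*, **34** (2013), 1464-1499.

[4] J.R. Bunch, Analysis of the diagonal pivoting method, *SIAM J. Numer. Anal.*, **8** (1971), 656-680.

[5] J.R. Bunch and B.N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, *SIAM J. Numer. Anal.*, **8** (1971), 639-655.

[6] Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

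[7] S.H. Cheng and N.J. Higham, A modified Cholesky algorithm based on a symmetric indefinite factorization, *SIAM J. Matrix Anal. Appl.*, **19** (1998), 1097-1110.

[8] E.N.W. Epperly, D. Kressner and Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157, 2026.

[9] H. Fang and D.P. O'Leary, Modified Cholesky algorithms: a catalog with new approaches, *Math. Prog.*, **115** (2008), 319-349.

[10] M. Gu and S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.*, **17** (1996), 848-869.

[11] W. Kahan, Numerical linear algebra, *Canad. Math. Bull.*, **9** (1966), 757-801.

[12] R. Lyons, Determinantal probability measures, *Publ. Math. Inst. Hautes Études Sci.*, **98** (2003), 167-212.

[13] J. Matoušek, A. Nikolov and K. Talwar, Factorization norms and hereditary discrepancy, *Int. Math. Res. Not.*, **2020** (2020), 751-780.

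[14] G.P. McCormick, A modification of Armijo's step-size rule for negative curvature, *Math. Prog.*, **13** (1977), 111-115.

[15] J.J. Moré and D.C. Sorensen, On the use of directions of negative curvature in a modified Newton method, *Math. Prog.*, **16** (1979), 1-20.

[16] R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189, 2026.

[17] M.J. Tsatsomeros, Principal pivot transforms: properties and applications, *Linear Algebra Appl.*, **307** (2000), 151-165.

[18] Q. Zhou and W. Sun, A nonmonotone second-order steplength method for unconstrained minimization, *J. Comput. Math.*, **25** (2007), 104-112.
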